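\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\epsilon=\varepsilon
\let\phi=\varphi
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title{Recovering a distribution from integer parts:
Tsirelson's equation with rounded observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent A solution of Tsirelson's equation $\eta_k=\xi_k+\{\eta_{k-1}\}$, driven by an i.i.d.\ real noise with unknown law $\nu$, is observed only through the integer parts of the $\eta_k$. How much of $\nu$ can be recovered? We prove that the integer parts determine $\nu$, with no assumption on it. Hence $\nu$ can be estimated consistently, and hypotheses which admit a pointwise consistent test when the rounding mesh tends to zero also admit one based on the integer parts. However, for laws on $[0,1]$, the minimax Wasserstein risk with $n$ observations is at least $c(\log n)^{-2}$. For the equation on the torus, rounded to $m\ge3$ equal arcs, we prove identifiability under conditions on the support or on the Fourier coefficients, and we show that it fails for some smooth densities.
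\end{abstract}

\section{Introduction}\label{intro}

We study the following question: can the law of the noise in Tsirelson's equation be recovered when the solution is rounded to a grid which does not depend on the sample size? Write $\fl{x}$ and $\{x\}$ for the integer and fractional parts of $x$, and let $\nu$ be a law on $\R$. A real process $(\eta_k)_{k\le0}$ is a solution of Tsirelson's equation
\begin{equation}\label{real}
\eta_k=\xi_k+\{\eta_{k-1}\}
\end{equation}
if each $\xi_k$ has law $\nu$ and is independent of $\sigma(\eta_l,\,l<k)$. This is the form in which the equation arises from Tsirelson's example \cite{ts}, see \cite[Section 4]{yy}. Reduction modulo $1$ gives the equation on the torus $\T=\R/\Z$,
\begin{equation}\label{torus}
\eta_k=\xi_k+\eta_{k-1}.
\end{equation}
In terms of the characteristic function $\phi_\nu$, Yor's classification \cite{y,yy} reads:
\begin{itemize}
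\item[-] \emph{Case 1}: $|\phi_\nu(2\pi)|=1$. Strong solutions exist and uniqueness in law fails.
\item[-] \emph{Case 2}: $|\phi_\nu(2\pi)|<1$ and $|\phi_\nu(2\pi q)|=1$ for some integer $q\ge2$. No solution is strong and uniqueness in law fails.
\item[-] \emph{Case 3}: $|\phi_\nu(2\pi q)|<1$ for all integers $q\ge1$. No solution is strong and uniqueness in law holds.
\end{itemize}

\noindent Delattre and Rosenbaum \cite{dr} proved that, even with exact observations of \eqref{torus}, no consistent test separates Cases 1 and 2 from Case 3. They also pointed out that real data are rounded, which rules out procedures that check whether a number is rational. We ask what such data do contain.

At first sight they contain little. An i.i.d.\ sample from $\nu$, rounded to integers, reveals only the numbers $\nu([j,j+1))$. In \eqref{real}, moreover, the integer part is precisely the part of the state which has no effect on the future. Our main result is that the integer parts nevertheless determine $\nu$, whatever this law is. No moment, density or non-lattice condition is needed. The reason is that each rounding error is passed on to the next step. We deduce a description of all the pairs of hypotheses which can be tested from rounded values of \eqref{real}. On the torus the number of turns is lost as well. There, identifiability holds for two large classes of laws, but not for all laws.\\

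\noindent The closest work we know of is that of R\'asonyi \cite{ra}, who identifies location and scale parameters, and the parameters of a stable Gaussian autoregression, from values rounded to a fixed grid. The results of \cite{dj,ro} on rounded diffusions let the mesh tend to zero. The nonparametric identifiability theorem of \cite{gll} for hidden Markov models requires observation errors independent of the signal. Our observations are the carries produced by adding random numbers, which are studied in \cite{bdf} for uniform digits. A different inverse problem for general random walks, where the data are the laws of the partial sums restricted to a half-line, is solved in \cite{kw}. Finally, the topological testing criterion below is that of Dembo and Peres \cite{dp}, see also \cite{no}. Boeken et al.\ \cite{bo} showed that it characterizes testability from i.i.d.\ data measured with finite but arbitrarily high precision. What is new here is that it remains sufficient with one fixed grid.\\

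\noindent Section \ref{Setting} describes the observations and the notions of test. Section \ref{Candidate} introduces the statistics we use. The main results are in Section \ref{Results}, and all proofs are gathered in Section \ref{Proofs}.

\section{Statistical framework}\label{Setting}

\subsection{Observations}

The set $\mathcal P$ of laws on $\R$ carries the weak topology. For a solution of \eqref{real}, put $X_k=\{\eta_k\}$ and $Y_k=\fl{\eta_k}$. We observe $Y_{-n+1},\dots,Y_0$. Since $X_k+Y_k=X_{k-1}+\xi_k$, we have
\begin{equation}\label{walk}
Y_{k+1}+\dots+Y_{k+i}=\fl{X_k+\xi_{k+1}+\dots+\xi_{k+i}}.
\end{equation}
Thus we observe the integer parts of a random walk with step law $\nu$. The \emph{uniform solution} is the solution, unique in law, for which every $X_k$ is uniform on $[0,1)$. It is stationary, and its law is denoted by $\PP^*_\nu$.

\subsection{Two notions of test}

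Let $\HH_0,\HH_1\subset\mathcal P$. We call them \emph{distinguishable from rounded values} if there exist $\alpha<1$, meshes $h_n>0$ and (possibly randomized) tests based on $(\fl{\eta_k/h_n})_{-n<k\le0}$ whose rejection probabilities $\beta_n(\nu)$ under $\PP^*_\nu$ satisfy
$$\limsup_n\beta_n(\nu)\le\alpha\quad(\nu\in\HH_0),\qquad \lim_n\beta_n(\nu)=1\quad(\nu\in\HH_1).$$
This is the pointwise notion of \cite{dr}. The meshes may tend to zero at any speed.

We call $\HH_0$ and $\HH_1$ \emph{strongly distinguishable from the integer parts} if there exist maps $\psi_n:\Z^n\to\{0,1\}$ such that, for $i=0,1$, every $\nu\in\HH_i$ and every solution, almost surely $\psi_n(Y_{-n+1},\dots,Y_0)=i$ for all large $n$.

\section{Candidate statistics: frequencies of words}\label{Candidate}

For a word $w\in\Z^L$, of length $|w|=L\ge1$, set
$$p_\nu(w)=\PP^*_\nu\bigl[(Y_{-L+1},\dots,Y_0)=w\bigr]$$
and
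$$\widehat p_n(w)=\frac1n\#\bigl\{k:\ -n\le k\le -L,\ (Y_{k+1},\dots,Y_{k+L})=w\bigr\}.$$
The hidden chain $(X_k)$ need not be ergodic, and when it is, it can approach equilibrium arbitrarily slowly. Neither fact affects the frequencies.

\begin{proposition}\label{freq}
For every $\nu\in\mathcal P$, every solution of \eqref{real}, every word $w$ and every $n\ge1$,
$$\E\bigl[(\widehat p_n(w)-p_\nu(w))^2\bigr]\le 144\,|w|^3/n.$$
\end{proposition}

\noindent The question is therefore whether $p_\nu$ determines $\nu$. Words of bounded length are not enough. Indeed, if $\nu$ is carried by $[0,1/L]$, then among $L$ consecutive observations at most one equals $1$ and the others vanish. So $p_\nu(w)$ depends only on the mean of $\nu$ when $|w|\le L$.

\section{Identification, estimation and testing}\label{Results}

Using words of all lengths, we obtain our main result.

\begin{theorem}\label{ident}
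Let $\nu$ and $\nu'$ be any two laws on $\R$. If $(\fl{\eta_k})_{k\le0}$ has the same law under $\PP^*_\nu$ and $\PP^*_{\nu'}$, then $\nu=\nu'$.
\end{theorem}

\begin{remark}
The proof of Proposition \ref{freq} allows any starting point. Hence the law of the integer parts of a real random walk, started anywhere, determines $p_\nu$ and thus the step law. For positive steps, this says that the interarrival law of a renewal process is determined by the joint law of its counts in the intervals $[j,j+1)$.
\end{remark}

\noindent Together with Proposition \ref{freq}, Theorem \ref{ident} has the following statistical consequences.

\begin{theorem}\label{stat}
Consider equation \eqref{real}.
\begin{enumerate}
\item There are estimators $\widetilde\nu_n$, based on $Y_{-n+1},\dots,Y_0$, such that $\widetilde\nu_n\to\nu$ weakly, almost surely, for every $\nu\in\mathcal P$ and every solution.
\item For $\HH_0,\HH_1\subset\mathcal P$, the following are equivalent:
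\begin{enumerate}
\item they are distinguishable from rounded values;
\item they are contained in two disjoint $F_\sigma$ subsets of $\mathcal P$;
\item they are strongly distinguishable from the integer parts.
\end{enumerate}
\item Let $W_1$ be the Wasserstein distance. There is $c>0$ such that, for every $n\ge2$ and every estimator $\widetilde\nu$ based on $Y_{-n+1},\dots,Y_0$,
$$\sup_{\nu:\ \nu([0,1])=1}\E^*_\nu\bigl[W_1(\widetilde\nu,\nu)\bigr]\ge\frac{c}{(\log n)^2}.$$
\end{enumerate}
\end{theorem}

\noindent With exact data, the empirical law of the noise has risk $O(n^{-1/2})$ in the setting of Part 3. So a fixed grid has a large cost in terms of rates. We do not prove a matching upper bound.

We now return to the three cases. Say that $\nu$ is \emph{Diophantine} if, for some integer $r\ge1$,
\begin{equation}\label{dioph}
1-|\phi_\nu(2\pi q)|\ge r^{-1}q^{-r}\quad\text{for all integers }q\ge1.
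\end{equation}
Such laws belong to Case 3. They include all laws with a nonzero absolutely continuous part, and the laws $\nu_a=\frac12(\delta_0+\delta_a)$ with $a$ irrational and not a Liouville number. The last two parts of the next result are in the spirit of Cover's work on testing the rationality of a mean \cite{co}.

\begin{cor}\label{cases}
For equation \eqref{real}:
\begin{enumerate}
\item Case 1 and its complement are strongly distinguishable from the integer parts.
\item So are the union of Cases 1 and 2 and the set of Diophantine laws.
\item The union of Cases 1 and 2 and the set $\{\nu_a:\ a\notin\mathbb Q\}$ are not distinguishable from rounded values.
\end{enumerate}
\end{cor}

\noindent Finally, consider equation \eqref{torus}, with $\nu$ a law on $\T$. Let $\widehat\nu(n)=\int e^{2\pi inx}\nu(dx)$, and let $\mathbb Q^m_\nu$ be the law of the $\Z/m\Z$-valued process $(\fl{m\eta_k})_{k\le0}$ when every $\eta_k$ is uniform. If $\nu$ is invariant under the rotation by $1/m$, this process is i.i.d.\ and uniform. Some assumption is therefore needed.

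\begin{theorem}\label{circle}
Let $m\ge3$ and let $\nu,\nu'$ be laws on $\T$.
\begin{enumerate}
\item Assume that $\nu$ gives no mass to the open arc $(\frac{j-1}m,\frac{j+1}m)$ for some integer $j$. Then $\mathbb Q^m_\nu=\mathbb Q^m_{\nu'}$ implies $\nu=\nu'$.
\item Assume that $\widehat\nu(n)$ and $\widehat{\nu'}(n)$ tend to $0$ as $|n|\to\infty$, and that $\widehat\nu(n)\ne0$ for infinitely many $n$ with $2n\notin m\Z$. Then $\mathbb Q^m_\nu=\mathbb Q^m_{\nu'}$ implies $\nu=\nu'$.
\item There exist distinct $\nu,\nu'$, whose densities are trigonometric polynomials, such that $\widehat\nu(1)=\widehat{\nu'}(1)=1/4$ and $\mathbb Q^m_\nu=\mathbb Q^m_{\nu'}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Part 1, a law without full support is determined among all laws by any sufficiently fine grid. By Part 2, three arcs determine a wrapped Gaussian law among all absolutely continuous laws. Part 3 shows that ``infinitely many'' cannot be replaced by ``some'' in Part 2. We do not have a complete description of the identifiable laws on the torus.
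\end{remark}

\section{Proofs}\label{Proofs}

When $n$ is fixed, we shift time so that the observations are $Y_1,\dots,Y_n$. Then $\xi_1,\dots,\xi_n$ are i.i.d.\ and independent of $X_0$. We write $S_k=\xi_1+\dots+\xi_k$, so that $X_k=\{X_0+S_k\}$.

\subsection{Proof of Proposition \ref{freq}}

Let $w=(j_1,\dots,j_L)$. We may assume $L\le n$ and, by conditioning, that $X_0=x$ is deterministic. Put $V_0=0$, $V_i=j_1+\dots+j_i-S_i$, and
$$a=\max_{0\le i\le L}V_i\ge0,\qquad b=1+\min_{0\le i\le L}V_i\le1.$$
By \eqref{walk}, $(Y_1,\dots,Y_L)=w$ if and only if $a\le x<b$. When $a<b$,
$$\ind{[a,b)}(x)=b-a-\{x-a\}+\{x-b\},\qquad x\in[0,1).$$
Since $\{x-V_i\}=X_i$, we obtain
\begin{equation}\label{decomp}
\ind{(Y_1,\dots,Y_L)=w}=\ell+\sum_{i=0}^Lc_iX_i,
\end{equation}
where $\ell=(b-a)_+$ and the $c_i$ are functions of $(\xi_1,\dots,\xi_L)$ alone, with $|c_i|\le1$, $\sum_ic_i=0$ and $\sum_i|c_i|\le2$. Integrating the indicator over $x$ gives $p_\nu(w)=\E[\ell]$.

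We use a forward and backward martingale decomposition, an idea which goes back to \cite{lz}. Write $c_i=\E[c_i]+f_i+g_i$, with
$$f_i=c_i-\E[c_i\mid\xi_1,\dots,\xi_i],\qquad g_i=\E[c_i\mid\xi_1,\dots,\xi_i]-\E[c_i].$$
Both have $L^2$ norm at most $1$. A superscript $k$ indicates that the noise is shifted by $k$. We sum the shifted identities \eqref{decomp} over $0\le k\le n-L$. Each residue class modulo $L$ contains at most $n/L$ such indices. Hence:
\begin{itemize}
\item[$(*)$] if $\|Z_k\|_2\le1$ and $\E[Z_kZ_l]=0$ whenever $l\ge k+L$, then $\|\sum_kZ_k\|_2\le\sqrt{nL}$.
\end{itemize}
This applies to $\ell^k-p_\nu(w)$. It also applies to $f_i^kX_{k+i}$, which depends only on $\xi_1,\dots,\xi_{k+L}$ and is centered given $\xi_1,\dots,\xi_{k+i}$. The constant terms telescope:
$$\Bigl|\sum_i\E[c_i]\sum_kX_{k+i}\Bigr|=\Bigl|\sum_i\E[c_i]\sum_k(X_{k+i}-X_k)\Bigr|\le2L.$$

It remains to treat $g_i$ for $i\ge1$, since $g_0=0$. The $\sigma$-algebras $\mathcal G_k=\sigma(S_{k+i};\ \xi_l,\ l>k+i)$ decrease in $k$, and $X_{k+i}$ is $\mathcal G_k$-measurable. Set $\gamma_k=\E[g_i^k\mid\mathcal G_k]$. The variable $(g_i^k-\gamma_k)X_{k+i}$ is centered given $\mathcal G_k$, and it is $\mathcal G_{k-L}$-measurable when $k\ge L$. So $(*)$ applies to it.

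Given $\mathcal G_k$, the variables $\xi_1,\dots,\xi_{k+i}$ are exchangeable. Thus $\gamma_k$ is also the conditional expectation of the average of $g_i$ over $\fl{k/i}+1\ge(k+1)/L$ disjoint blocks of these variables. The terms of this average are independent and centered, so
$$\sum_k\|\gamma_k\|_2\le\sum_k\sqrt{L/(k+1)}\le2\sqrt{nL}.$$
Finally, there are $n-L+1$ windows rather than $n$, which costs at most $L$. Altogether,
$$n\|\widehat p_n(w)-p_\nu(w)\|_2\le\sqrt{nL}+3L+4(L+1)\sqrt{nL}\le12L^{3/2}\sqrt n.$$

\subsection{Operators associated with the equation}\label{ops}

We work in the complex space $L^2=L^2([0,1))$, with $\langle f,g\rangle=\int\bar fg$. Let $\xi$ have law $\nu$. For $\theta\in\R$, define
$$P_\theta f(x)=\E\bigl[e^{i\theta\fl{x+\xi}}f(\{x+\xi\})\bigr].$$
These operators are contractions, strongly continuous in $\theta$. By the Markov property,
\begin{equation}\label{data}
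\int P_{\theta_1}\cdots P_{\theta_L}1=\E^*_\nu\bigl[e^{i(\theta_1Y_1+\dots+\theta_LY_L)}\bigr].
\end{equation}
The functions $e_t(x)=e^{itx}$, $t\in\theta+2\pi\Z$, form an orthonormal basis. For such $t$ we have $e^{i\theta\fl y}e^{it\{y\}}=e^{ity}$, so
\begin{equation}\label{eigP}
P_\theta e_t=\phi_\nu(t)e_t.
\end{equation}
We also need two compact operators which do not depend on $\nu$:
$$Jf(x)=\int_0^1f,\qquad Af(x)=\frac12\Bigl(\int_0^xf-\int_x^1f\Bigr).$$
For $t\neq0$, we have $it\,Ae_t=e_t-(1+e^{it})/2$ and $it\,Je_t=e^{it}-1$. For $\theta\notin2\pi\Z$, set $\kappa_\theta=(e^{i\theta}+1)/(2(e^{i\theta}-1))$. Then
\begin{equation}\label{eigA}
(A+\kappa_\theta J)e_t=\frac1{it}e_t,\qquad t\in\theta+2\pi\Z.
\end{equation}
In particular, \emph{$A+\kappa_\theta J$ commutes with $P_\theta$, whatever $\nu$ is}. Families of rank one perturbations of this type are classical, see \cite{cl}. So is the use of operator products such as \eqref{data} to compare hidden Markov models, see \cite{bk}.

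Let $\nu'$ be a second law, with operators $P'_\theta$. On $L^2\oplus L^2$, put $\mathbf P_\theta=P_\theta\oplus P'_\theta$, $\mathbf A=A\oplus A$ and $\mathbf J=J\oplus J$. For $\Theta\subset\R$, let $\M(\Theta)$ be the smallest closed subspace which contains $(1,1)$ and is stable under the $\mathbf P_\theta$, $\theta\in\Theta$. If the quantities \eqref{data} agree for $\nu$ and $\nu'$ whenever all the $\theta_k$ lie in $\Theta$, then
\begin{equation}\label{same}
\int f=\int f'\quad\text{for all }(f,f')\in\M(\Theta).
\end{equation}
In that case $\mathbf J$ maps $\M(\Theta)$ to multiples of $(1,1)$, so $\M(\Theta)$ is stable under $\mathbf J$.

\subsection{Proof of Theorem \ref{ident}}

Let $\M=\M(\R\setminus2\pi\Z)$. It satisfies \eqref{same}, and by continuity it is stable under $\mathbf P_0$. We first show that $\M$ contains one nontrivial pair of the form $(f,f)$, except when $\nu$ is carried by $\Z$. We then generate all the pairs we need by repeated integration.

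Let $N$ be the least positive integer such that $\nu(N^{-1}\Z)=1$, with $N=\infty$ if there is none, and define $N'$ likewise for $\nu'$. Let $G_N$ be the orthogonal projection onto the functions which are constant on each interval $[r/N,(r+1)/N)$, with $G_\infty=I$. Put $s=A1$, that is $s(x)=x-\frac12$, and $s_N=G_Ns$.\\

\noindent\emph{Step 1: $(s_N,s_{N'})\in\M$.} For $x\in[0,1)$,
$$\frac{(P_\theta1-JP_\theta1)(x)}{i\theta}=\E\int_0^1\frac{e^{i\theta\fl{x+\xi}}-e^{i\theta\fl{u+\xi}}}{i\theta}\,du.$$
The two integer parts differ by at most $1$, so the integrand is bounded by $1$. Moreover $\int_0^1\fl{u+\xi}\,du=\xi$. As $\theta\to0$, the right-hand side therefore converges boundedly to
$$\E\bigl[\fl{x+\xi}-\xi\bigr]=\E\bigl[x-\{x+\xi\}\bigr]=(s-P_0s)(x).$$
The same holds for $\nu'$, so $(I-\mathbf P_0)(s,s)\in\M$. Applying powers of $\mathbf P_0$ and summing, we get $(I-\mathbf P_0^k)(s,s)\in\M$ for all $k$.

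By \eqref{eigP}, the Ces\`aro means of $P_0^ks$ converge to the projection of $s$ onto the closed span of the $e_{2\pi q}$ with $\phi_\nu(2\pi q)=1$. If $N=\infty$, only $q=0$ occurs and this projection is $0$. Otherwise the condition means $q\in N\Z$, and the projection is
$$\frac1N\sum_{r=0}^{N-1}s(\{x+r/N\})=\frac{\{Nx\}-1/2}N.$$
In both cases it equals $s-s_N$, which proves the claim.\\

\noindent\emph{Step 2: $N=N'$.} Consider the bilinear form $[f,g]=\int_0^1f(1-x)g(x)\,dx$. For distinct $t,t'\in\theta+2\pi\Z$ we have $[e_t,e_{t'}]=0$. By \eqref{eigP}, it follows that $[P_\theta f,g]=[f,P_\theta g]$. Also $[1,g]=\int g$. Hence, if $f$ and $g$ are both of the form $P_{\theta_1}\cdots P_{\theta_L}1$, then $[f,g]$ is one of the quantities \eqref{data}. By linearity and continuity,
$$[f,g]=[f',g']\quad\text{for all }(f,f'),(g,g')\in\M.$$
Now $[s_N,s_N]=-\|s_N\|^2=-(1-N^{-2})/12$, so Step 1 gives $N=N'$.\\

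\noindent\emph{Step 3: $(f,f)\in\M$ for all $f$ in the range of $G_N$.} This range is stable under $P_\theta$. It is also stable under $P_\theta^*$, which by \eqref{eigP} is the operator $P_\theta$ associated with $-\xi$. So $G_N$ commutes with $P_\theta$ and, by Step 2, with $P'_\theta$. Put $B=G_NA$ and $\mathbf B=B\oplus B$. For $\theta\notin2\pi\Z$, the operator $B+\kappa_\theta J=G_N(A+\kappa_\theta J)$ commutes with $P_\theta$ and $P'_\theta$, that is,
$$\mathbf B\mathbf P_\theta=\mathbf P_\theta\mathbf B+\kappa_\theta(\mathbf P_\theta\mathbf J-\mathbf J\mathbf P_\theta).$$
Since $\M$ is stable under $\mathbf J$, the closed subspace $\{v\in\M:\ \mathbf Bv\in\M\}$ is stable under these $\mathbf P_\theta$. It contains $(1,1)$, because $\mathbf B(1,1)=(s_N,s_N)$. It is thus equal to $\M$, and $(B^k1,B^k1)\in\M$ for all $k\ge0$.

If $N=\infty$, then $B^k1$ is a polynomial of degree exactly $k$, so these functions span a dense subspace of $L^2$. If $N<\infty$, denote by $f_r$ the value of a step function $f$ on $[r/N,(r+1)/N)$. Then
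$$(Bf)_{r+1}-(Bf)_r=\frac{f_r+f_{r+1}}{2N},\qquad 0\le r\le N-2.$$
By induction, $(B^k1)_r$ is given by a polynomial in $r$ of degree exactly $k$. So $1,B1,\dots,B^{N-1}1$ span the range of $G_N$.\\

\noindent\emph{Step 4: conclusion.} Let $t\notin2\pi\Z$ and $f=G_Ne_t$. By Step 3 and \eqref{eigP},
$$\mathbf P_t(f,f)=\bigl(\phi_\nu(t)f,\ \phi_{\nu'}(t)f\bigr)\in\M.$$
As $\int f=\int e_t\ne0$, \eqref{same} gives $\phi_\nu(t)=\phi_{\nu'}(t)$. By continuity this holds for all $t$, so $\nu=\nu'$.

\subsection{Proof of Theorem \ref{stat}}

\subsubsection{Proof of Part 1}

Choose weights $a_w>0$ with $\sum_wa_w|w|^{3/2}=1$ and put $d(p,q)=\sum_wa_w|p(w)-q(w)|$. By Proposition \ref{freq}, $\|d(\widehat p_n,p_\nu)\|_2\le12/\sqrt n$. Chebyshev's inequality and the Borel--Cantelli lemma give $r^{1/4}d(\widehat p_{r^2},p_\nu)\to0$ almost surely. The count $n\widehat p_n(w)$ increases by $0$ or $1$ when $n$ increases by $1$, so $d(\widehat p_n,\widehat p_{r^2})\le2/r$ for $r^2\le n<(r+1)^2$. Hence, for every solution,
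\begin{equation}\label{as}
n^{1/8}d(\widehat p_n,p_\nu)\to0\quad\text{almost surely.}
\end{equation}
We also have, for any sequence of laws $\mu_n$,
\begin{equation}\label{homeo}
d(p_{\mu_n},p_\nu)\to0\quad\Longrightarrow\quad\mu_n\to\nu.
\end{equation}
Indeed, the laws of $Y_0$ under $\PP^*_{\mu_n}$ then converge, and $|Y_0-\xi_0|\le1$, so $(\mu_n)$ is tight. The function $\ell$ in \eqref{decomp} is bounded and continuous, so $\mu\mapsto p_\mu(w)$ is continuous. Any limit point $\mu$ of $(\mu_n)$ thus satisfies $p_\mu=p_\nu$, and $\mu=\nu$ by Theorem \ref{ident}.

For each of the countably many possible samples, choose $\widetilde\nu_n$ minimizing $\mu\mapsto d(\widehat p_n,p_\mu)$ up to $1/n$. Then $d(p_{\widetilde\nu_n},p_\nu)\le2d(\widehat p_n,p_\nu)+1/n$, and we conclude by \eqref{as} and \eqref{homeo}.

\subsubsection{Proof of Part 2}

Given \eqref{as} and \eqref{homeo}, the argument follows \cite{dp}. Clearly (c) implies (a), with $h_n=1$.

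Assume (a). Under $\PP^*_\nu$ we have $\eta_k=\xi_k+\{X_0+S_{k-1}\}$, with $X_0$ uniform. Fix a value of $(\xi_1,\dots,\xi_n)$. For all but finitely many values of $X_0$, none of the numbers $X_0+S_{k-1}$ and $\eta_k/h_n$ is an integer, and the rounded sample is then locally constant as a function of the noise. By dominated convergence, the conditional probability of rejection given the noise is a bounded continuous function on $\R^n$. So $\beta_n$ is continuous on $\mathcal P$. For $\alpha<a<b<1$, the sets
$$\bigcup_r\bigcap_{n\ge r}\{\beta_n\le a\}\quad\text{and}\quad\bigcup_r\bigcap_{n\ge r}\{\beta_n\ge b\}$$
are disjoint $F_\sigma$ sets containing $\HH_0$ and $\HH_1$. This is (b).

Assume (b), and write the two $F_\sigma$ sets as increasing unions of closed sets $F_{0,r}$ and $F_{1,r}$. Take the least $r$ such that $d(\widehat p_n,p_\mu)<n^{-1/8}$ for some $\mu\in F_{0,r}\cup F_{1,r}$. Set $\psi_n=0$ if this $r$ exists and $\mu$ can be chosen in $F_{0,r}$, and $\psi_n=1$ otherwise. Let $\nu\in F_{i,r_0}$. By \eqref{as}, the selected $r$ is eventually at most $r_0$. By \eqref{homeo}, $\inf\{d(p_\mu,p_\nu):\ \mu\in F_{1-i,r_0}\}>0$, so eventually no $\mu\in F_{1-i,r_0}$ qualifies. Hence $\psi_n=i$ for large $n$, almost surely, which is (c).

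\subsubsection{Proof of Part 3}

Let $K\ge4$ be an integer and $h=1/(32K^2)$. Define two laws carried by $[\frac1{32K},\frac1{16K}]$ by
$$\nu_\pm(\{(K+r)h\})=2^{-K}\binom Kr\Bigl(1\pm\frac{(-1)^r}2\Bigr),\qquad0\le r\le K.$$
Their distribution functions differ by $(-1)^r2^{-K}\binom{K-1}r$ at $(K+r)h$. Therefore $W_1(\nu_+,\nu_-)=h/2$.

The generating functions of $r$ are $g_\pm(z)=(\frac{1+z}2)^K\pm\frac12(\frac{1-z}2)^K$. Let $|z|=1$. If $|1-z|\le\sqrt2$, then $|g_+^K-g_-^K|\le K2^{-K/2}$. Otherwise $|1+z|\le\sqrt2$, so $|g_\pm|\le3/4$. Thus each of the $K^2+1$ coefficients of $g_+^K-g_-^K$ has modulus at most $K(3/4)^K$. Writing $\|\cdot\|$ for the total variation norm, we obtain
\begin{equation}\label{tv}
\|\nu_+^{*t}-\nu_-^{*t}\|\le\delta:=K(K^2+1)(3/4)^K\quad\text{for all }t\ge K.
\end{equation}

Start the walk at $x\in[0,3/4]$. Let $\tau$ be the first time at which $x+S_\tau\ge1$, and let $Z=x+S_{\tau+K}-1$. Then $4K\le\tau\le32K$ and $0\le Z\le1/8$. So $X_{\tau+K}=Z$, and $Y_1,\dots,Y_{\tau+K}$ all vanish except $Y_\tau=1$. As the walk is increasing, for every Borel set $D$,
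\begin{align*}
\PP[\tau=t,\ Z\in D]={}&\PP[x+S_t\ge1,\ x+S_{t+K}-1\in D]\\
&-\PP[x+S_{t-1}\ge1,\ x+S_{t+K}-1\in D].
\end{align*}
For $t\ge4K$, each term on the right involves only two independent sums of at least $K$ steps. By \eqref{tv}, the laws of $(\tau,Z)$ under $\nu_+$ and $\nu_-$ differ in norm by at most $32K\cdot4\delta$. They can therefore be coupled with failure probability at most $64K\delta$.

Start both processes at the same uniform $X_0$. If $X_0\le3/4$, use this coupling, then repeat it from $Z$, and so on. At most $n$ repetitions are needed to cover the sample. So the two samples differ with probability at most $1/4+64nK\delta$. This is at most $1/2$ if $K=\lceil C\log n\rceil$, with $C$ a large constant. For any estimator, the triangle inequality on the event where the samples agree gives
$$\E^*_{\nu_+}\bigl[W_1(\widetilde\nu,\nu_+)\bigr]+\E^*_{\nu_-}\bigl[W_1(\widetilde\nu,\nu_-)\bigr]\ge\frac h4=\frac1{128K^2}.$$

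\subsection{Proof of Corollary \ref{cases}}

We apply Part 2 of Theorem \ref{stat}. Each map $\nu\mapsto\phi_\nu(2\pi q)$ is continuous. So Case 1 is closed, and its complement is open, hence $F_\sigma$ because $\mathcal P$ is metrizable. The union of Cases 1 and 2 is $F_\sigma$. So is the set of Diophantine laws, since \eqref{dioph} is a closed condition for fixed $r$. This gives Parts 1 and 2. If Part 3 failed, taking a preimage under the continuous map $a\mapsto\nu_a$ would show that the irrationals form an $F_\sigma$ set, contrary to Baire's theorem.

\subsection{Proof of Theorem \ref{circle}}

Lift the noise to a real interval of length $1$. Then $m\xi_k+\{m\eta_{k-1}\}$ is the uniform solution of \eqref{real} for the noise $m\xi_k$, and its integer part satisfies
$$Y_k\equiv\fl{m\eta_k}-\fl{m\eta_{k-1}}\pmod m.$$
The variable $\fl{m\eta_k}$ is uniform and independent of $\{m\eta_k\}$ and of the later noise. Hence $\mathbb Q^m_\nu$ and the law of $(Y_k\bmod m)_{k\le0}$ determine each other. In other words, $\mathbb Q^m_\nu=\mathbb Q^m_{\nu'}$ if and only if the quantities \eqref{data} for the noises $m\xi$ and $m\xi'$ agree for all $\theta_k\in\frac{2\pi}m\Z$.

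Below, congruences are modulo $m$. Put $T_j=P_{2\pi j/m}$ and $u_n=e_{2\pi n/m}$. The $u_n$ with $n\equiv j$ form an orthonormal basis, in which $T_ju_n=\widehat\nu(n)u_n$. For $n\not\equiv l$,
\begin{equation}\label{cauchy}
\langle u_l,u_n\rangle=\frac{\omega_{n-l}}{n-l},\qquad\omega_k=\frac{m(e^{2\pi ik/m}-1)}{2\pi i}.
\end{equation}
Here $\omega_{n-l}$ is nonzero and depends only on the class of $n-l$.

\subsubsection{Proof of Part 1}

For $U$ uniform on $[0,1)$ and any integer $k$, we have $\PP[\fl{U+y}=k]=(1-|y-k|)_+$. So $\nu$ gives no mass to the arc if and only if $\PP[Y_0\equiv j]=0$. Consequently $\nu'$ gives no mass to it either. We may then choose both lifts so that $m\xi$ and $m\xi'$ lie in $[j+1-m,j-1]$. The integer $Y_k$ lies in the same interval, and is therefore determined by its residue. Theorem \ref{ident} gives $\nu=\nu'$.

\subsubsection{Proof of Part 2}

Step 1 in the proof of Theorem \ref{ident} is unavailable, because $\theta$ cannot tend to $0$. We use compactness instead. The operators $\mathbf T_j=T_j\oplus T'_j$ are compact and normal. For $\lambda\ne0$, let $\mathbf F_{j,\lambda}$ be the orthogonal projection onto the finite dimensional space $\ker(\mathbf T_j-\lambda)$. The spectrum of $\mathbf T_j$ has connected complement, so by Runge's theorem $\mathbf F_{j,\lambda}$ is a norm limit of polynomials in $\mathbf T_j$. The same is then true of $\mathbf T_j^*=\sum_\lambda\bar\lambda\mathbf F_{j,\lambda}$. Let
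$$\M=\M\bigl(\{2\pi j/m:\ j\not\equiv0\}\bigr),\qquad\M_+=\M\bigl(\tfrac{2\pi}m\Z\bigr).$$
Both satisfy \eqref{same}.

By assumption, and since $\widehat\nu(-n)$ is the conjugate of $\widehat\nu(n)$, there are two distinct nonzero classes $j_0$ and $-j_0$ in each of which $\widehat\nu$ takes infinitely many nonzero values. Apply \eqref{same} to $\mathbf F_{j,\lambda}(1,1)$, with $j\not\equiv0$. As $\langle u_n,1\rangle\ne0$ for $n\equiv j$, we find that $T_j$ and $T'_j$ have the same nonzero eigenvalues. So $\widehat{\nu'}$ also takes infinitely many nonzero values in each of the classes $\pm j_0$.\\

\noindent\emph{Step 1: a finite dimensional subspace $\mathcal L$ which is stable under all the $\mathbf T_j$, $j\not\equiv0$, is annihilated by them.} Suppose not. By normality, $\mathcal L$ then contains an eigenvector $v=(f,f')$ of some such $\mathbf T_j$, with nonzero eigenvalue. By symmetry we may assume $f\ne0$. Then $f=\sum_na_nu_n$ is a finite sum over $n\equiv j$. Choose $k\in\{j_0,-j_0\}$ with $k\not\equiv j$. By \eqref{cauchy}, for $l\equiv k$,
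$$\langle u_l,f\rangle=\omega_{j-k}\sum_n\frac{a_n}{n-l}.$$
This is a nonzero rational function of $l$, so it has finitely many zeros. Hence $\mathbf F_{k,\lambda}v\ne0$ for infinitely many $\lambda$. These vectors are orthogonal and belong to $\mathcal L$, a contradiction.\\

\noindent\emph{Step 2: $\widehat\nu(n)=\widehat{\nu'}(n)$ for $n\not\equiv0$.} Let $\Pi$ be the orthogonal projection onto $\M$ and let $C=(I-\Pi)\mathbf A\Pi$. Let $j\not\equiv0$ and $\theta=2\pi j/m$. As $\M$ is stable under $\mathbf T_j$ and $\mathbf T_j^*$, the projection $\Pi$ commutes with $\mathbf T_j$. Moreover
$$\mathbf A\mathbf T_j-\mathbf T_j\mathbf A=\kappa_\theta(\mathbf T_j\mathbf J-\mathbf J\mathbf T_j)$$
maps $\M$ into $\M$. So $C$ commutes with $\mathbf T_j$, hence with $\mathbf T_j^*$. It follows that the compact self-adjoint operator $C^*C$ commutes with every $\mathbf T_j$, $j\not\equiv0$. Step 1, applied to its eigenspaces with nonzero eigenvalue, gives $C^*C\mathbf T_j=\mathbf T_jC^*C=0$. Thus $C\mathbf T_j=0$, which means that $\mathbf A\mathbf T_j\M\subset\M$.

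Consequently, for $\lambda\ne0$, the space $\M\cap\ker(\mathbf T_j-\lambda)$ is stable under $\mathbf A+\kappa_\theta\mathbf J$. It contains the finite sum
$$\mathbf F_{j,\lambda}(1,1)=\sum_{n\equiv j}\langle u_n,1\rangle\bigl(\ind{\widehat\nu(n)=\lambda}\,u_n,\ \ind{\widehat{\nu'}(n)=\lambda}\,u_n\bigr).$$
By \eqref{eigA}, the nonzero terms of this sum are eigenvectors of $\mathbf A+\kappa_\theta\mathbf J$ with distinct eigenvalues. So each term belongs to $\M$, and by \eqref{same} its two indicators are equal. This proves the claim. It also shows that $(u_n,u_n)\in\M$ whenever $n\not\equiv0$ and $\widehat\nu(n)\ne0$.\\

\noindent\emph{Step 3: $\widehat\nu(l)=\widehat{\nu'}(l)$ for $l\equiv0$.} The space $\M_+$ is stable under every $\mathbf T_j^*$, so $\M_+^\perp$ is stable under every $\mathbf T_j$. By \eqref{same}, $\M_+^\perp$ contains $(1,-1)$. It therefore contains $(f,-f')$ for all $(f,f')\in\M_+$. Let $n\equiv j_0$ with $\widehat\nu(n)\ne0$, and let $\lambda\ne0$. By Step 2, $(u_n,-u_n)$ is orthogonal to $\mathbf F_{0,\lambda}(u_n,u_n)$. In view of \eqref{cauchy}, this reads
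$$\sum_{l\equiv0}\frac{\ind{\widehat\nu(l)=\lambda}-\ind{\widehat{\nu'}(l)=\lambda}}{(n-l)^2}=0.$$
The sum is finite, so it is a rational function of $n$. It vanishes for infinitely many $n$, hence all its numerators vanish. As $\lambda\ne0$ is arbitrary, the claim follows, and $\nu=\nu'$.

\subsubsection{Proof of Part 3}

For a large integer $M$ and $D\subset\{1,\dots,M\}$, consider the density
$$1+\frac12\cos(2\pi x)+\frac1{2M}\sum_{l\in D}\cos(2\pi mlx).$$
Then $4T_{\pm1}$ is the projection onto $u_{\pm1}$, and $T_j=0$ for $j\not\equiv0,\pm1$. For $r\ge1$ we have $T_0^r=J+(4M)^{-r}F_D$, where $F_D$ is the projection onto the span of the $u_{\pm ml}$, $l\in D$. Since $F_D1=0$, the quantities \eqref{data} depend on $D$ only through $\langle u_a,F_Du_b\rangle$, $a,b\in\{-1,1\}$. By \eqref{cauchy}, they depend on $D$ only through
$$\Sigma(D)=\Bigl(\sum_{l\in D}\Bigl(\frac1{(ml-1)^2}+\frac1{(ml+1)^2}\Bigr),\ \sum_{l\in D}\frac1{m^2l^2-1}\Bigr)\in[0,1]^2.$$
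It suffices to find $D\ne D'$ with $\Sigma(D)=\Sigma(D')$.

Let $G$ be the set of $l\in\{1,\dots,M\}$ such that $m^2l^2-1$ has no prime factor larger than $M/10$. Any such larger prime factor is at most $mM+1$, and occurs for at most $22$ values of $l$. By the prime number theorem, $\#G=M-o(M)$. Let $\Lambda$ be the least common multiple of the integers $ml\pm1$, $l\in G$. With $\pi(\cdot)$ the prime counting function, the same theorem gives
$$\Lambda\le(mM+1)^{\pi(M/10)}=e^{M/10+o(M)}.$$
For $D\subset G$, both coordinates of $\Sigma(D)$ are integer multiples of $\Lambda^{-2}$. So $\Sigma$ takes at most $(\Lambda^2+1)^2\le e^{2M/5+o(M)}$ values on the $2^{M-o(M)}$ subsets of $G$. Since $2/5<\log2$, two distinct subsets have the same image when $M$ is large.

\begin{thebibliography}{99}
\bibitem{bk} D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28 (1957).
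\bibitem{bo} P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026).
\bibitem{bdf} A. Borodin, P. Diaconis and J. Fulman. On adding a list of numbers (and other one-dependent determinantal processes). \emph{Bull. Amer. Math. Soc.} 47 (2010).
\bibitem{cl} D. N. Clark. One dimensional perturbations of restricted shifts. \emph{J. Analyse Math.} 25 (1972).
\bibitem{co} T. M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.} 1 (1973).
\bibitem{dj} S. Delattre and J. Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. \emph{Bernoulli} 3 (1997).
\bibitem{dr} S. Delattre and M. Rosenbaum. Testing the finiteness of the support of a distribution: a statistical look at Tsirelson's equation. \emph{Electron. Commun. Probab.} 17 (2012).
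\bibitem{dp} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994).
\bibitem{gll} E. Gassiat, S. Le Corff and L. Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. arXiv:1902.01070 (2019).
\bibitem{kw} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. \emph{Ann. H. Lebesgue} 3 (2020).
\bibitem{lz} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158 (1988).
\bibitem{no} A. B. Nobel. Hypothesis testing for families of ergodic processes. \emph{Bernoulli} 12 (2006).
\bibitem{ra} M. R\'asonyi. On the identification of random variables from quantized observations. arXiv:1608.04697 (2016).
\bibitem{ro} M. Rosenbaum. Integrated volatility and round-off error. \emph{Bernoulli} 15 (2009).
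\bibitem{ts} B. S. Tsirelson. An example of a stochastic differential equation that has no strong solution. \emph{Teor. Verojatnost. i Primenen.} 20 (1975).
\bibitem{yy} K. Yano and M. Yor. Around Tsirelson's equation, or: The evolution process may not explain everything. \emph{Probab. Surv.} 12 (2015).
\bibitem{y} M. Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91 (1992).
\end{thebibliography}
\end{document}
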